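\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\ReLU}{{\rm ReLU}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[The order of global approximation]{The order of global approximation by the two-layer neural network with the $k$-rectified linear unit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two-layer networks with the activation function $\ReLU^k$ are known to be universal on the whole real line for the uniform norm with the weight $1+|x|^k$. We make this theorem quantitative, in every dimension $n$ and for every weight $(1+|x|)^\alpha$ with $\alpha>0$. For each nonzero Schwartz function we determine the exact power of $N$ at which the error of the best network with $N$ neurons decays, with no restriction on the parameters of the network. When $n\ge2$, the exponent has two phase transitions, at $\alpha=k-\frac{2k+1}{2n}$ and at $\alpha=k+\frac12$. Applications to $k$-sigmoidal functions and to weighted Lebesgue spaces are included.
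\end{abstract}

\maketitle

\section{Introduction}

Our aim is to find out how many neurons a two-layer network needs in order to approximate a function on the whole Euclidean space. All functions to be approximated are real-valued. For $k\in\N$ we write $\ReLU^k(t)=t_+^k=\max(0,t)^k$, and we let
\[
H_N:=\left\{\sum_{j=1}^Nc_j\ReLU^k(a_j\cdot x+b_j)\,:\,a_j\in\R^n\setminus\{0\},\ b_j,c_j\in\R\right\},
\quad H_0:=\{0\}.
\]
For $\alpha>0$ we measure the error by
\[
\|f\|_\alpha:=\sup_{x\in\R^n}\frac{|f(x)|}{(1+|x|)^\alpha}\in[0,\infty],
\qquad
E_N(f)_\alpha:=\inf_{g\in H_N}\|f-g\|_\alpha.
\]
Hatano, Ikeda, Ishikawa and Sawano \cite{HIIS20,HIIS22} proved a density theorem for $n=1$ and $\alpha=k$, under the name of global universality. We ask at what speed the approximation takes place and how this speed depends on the weight.

The answer is expressed through the two thresholds
\[
\alpha_0:=k-\frac{2k+1}{2n},\qquad \alpha_1:=k+\frac12
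\]
and the exponent
\begin{equation}\label{eq:rho}
\rho:=
\begin{cases}
\dfrac12+\dfrac{2\alpha+1}{2(n-1)},&0<\alpha<\alpha_0,\\[10pt]
\dfrac12+\dfrac{2k+1}{2n},&\alpha_0\le\alpha\le\alpha_1,\\[10pt]
\dfrac{(k+1)(2\alpha+n)}{2\alpha+1+2(k+1)(n-1)},&\alpha>\alpha_1.
\end{cases}
\end{equation}
If $n=1$, the first range is empty and $\rho=k+1$ for all $\alpha$. On the Schwartz space ${\mathcal S}(\R^n)$ we use the norms $|f|_m:=\max_{|a|\le m}\sup_x(1+|x|)^m|\partial^af(x)|$. Here is the main theorem.

\begin{theorem}\label{thm:main}
Let $n,k\in\N$ and $\alpha>0$. There exist $m\in\N$ and $C>0$ such that every nonzero $f\in{\mathcal S}(\R^n)$ satisfies
\[
c_fN^{-\rho}(\log N)^{-\kappa'}\le E_N(f)_\alpha\le C|f|_mN^{-\rho}(\log N)^{\kappa}
\qquad(N\ge2)
\]
with some $c_f>0$ independent of $N$. The exponents $\kappa$ and $\kappa'$ are zero, with the following exceptions for $n\ge2$:
\[
\kappa=\frac{2k+1}{2n}\ \text{ if }\alpha=\alpha_0,\qquad
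\kappa'=1\ \text{ if }\alpha=\alpha_1,\qquad
\kappa=\frac12\ \text{ if }\alpha>\alpha_1.
\]
In particular, $\log E_N(f)_\alpha/\log N\to-\rho$ in all cases.
\end{theorem}

Let $n\ge2$. The theorem shows that the weight $1+|x|^k$ can be replaced by the smaller weight $1+|x|^\alpha$, $\alpha_0<\alpha<k$, at no cost in the order, although each single neuron then has infinite norm. Below $\alpha_0$ the order deteriorates. Enlarging the weight brings no gain as long as $\alpha<k+\frac12$. Beyond that point $\rho$ increases towards $k+1$ and never reaches it. For the ReLU in the plane, for instance, the thresholds are $\frac14$ and $\frac32$, and the three values of $\rho$ are
\[
1+\alpha,\qquad \frac54,\qquad \frac{4\alpha+4}{2\alpha+5}.
\]

Let us set Theorem \ref{thm:main} beside the result which it strengthens. Denote by ${\mathcal Y}_k(\R)$ the space of all $f\in C(\R)$ for which $f(x)/(1+|x|^k)$ has finite limits $c_\pm$ as $x\to\pm\infty$.

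\begin{theorem}[Hatano, Ikeda, Ishikawa and Sawano, \cite{HIIS22}]\label{thm:HIIS}
If $f\in{\mathcal Y}_k(\R)$, then $E_N(f)_k\to0$ as $N\to\infty$.
\end{theorem}

This follows from the case $n=1$, $\alpha=k$ of Theorem \ref{thm:main}. Indeed, with $f_0(x):=f(x)-c_+x_+^k-c_-(-x)_+^k$, we get
\begin{equation}\label{eq:K}
E_{N+2}(f)_k\le\inf_{h\in{\mathcal S}(\R)}\left(\|f_0-h\|_k+C|h|_mN^{-k-1}\right),
\end{equation}
and the right-hand side tends to $0$ because $f_0(x)=o(|x|^k)$.

Density is by now known in much greater generality. Van Nuland \cite{vN} showed that all of $C_0(\R^n)$ can be approximated uniformly, which gives $E_N(f)_\alpha\to0$ in the setting of Theorem \ref{thm:main}, without a rate. Neufeld and Schmocker \cite{NS} treated non-polynomial activation functions in weighted spaces. They and Abdeljawad and Dittrich \cite{AD} also obtained upper bounds of Monte Carlo type for Barron classes in weighted Sobolev norms. Rates in $L^p(\R^n)$ for networks with two hidden layers appear in \cite{NWNG}.

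Two values of $\rho$ have appeared before. The first is $k+1$. It is the classical order of spline approximation, so the case $n=1$ is elementary. Siegel and Xu \cite{SX} showed that it is also the best exponent for very smooth functions on bounded domains in $\R^n$. The second is $\frac12+\frac{2k+1}{2n}$. For $\alpha=k$, the map $x\mapsto(x,1)/\sqrt{1+|x|^2}$ turns our problem into uniform approximation on a hemisphere. For $k=1$ this exponent is known from the approximation of zonoids, by Bourgain, Lindenstrauss and Milman \cite{BLM} and Matou\v sek \cite{Mat}. For general $k$ it occurs in Siegel's upper bound \cite{Sie}, and in the lower bound of Mao and Xu \cite{MX} for neurons fixed in advance on the sphere. We therefore do not claim the exponent at $\alpha=k$ as new. What is new is its dependence on the weight: the first and third lines of \eqref{eq:rho}, and the exact extent of the second.

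The upper bound passes to other activation functions. A continuous $\sigma:\R\to\R$ is called $k$-sigmoidal if $\sigma(t)/t^k$ tends to $0$ as $t\to-\infty$ and to $1$ as $t\to\infty$.

\begin{theorem}\label{thm:sigmoidal}
Let $\sigma$ be $k$-sigmoidal and let $\alpha\ge k$. Then the upper bound in Theorem \ref{thm:main} and the estimate \eqref{eq:K} remain true when $\ReLU^k$ is replaced by $\sigma$ in the definition of $H_N$.
\end{theorem}

The same exponent governs weighted Lebesgue spaces, and there the logarithm for $\alpha>\alpha_1$ disappears. Put
\[
\|f\|_{\alpha,p}:=\left(\int_{\R^n}\frac{|f(x)|^p}{(1+|x|)^{\alpha p+n}}\,dx\right)^{1/p}.
\]

\begin{theorem}[The order in weighted Lebesgue spaces]\label{thm:Lp}
Let $n\ge2$, $k\in\N$, $2\le p<\infty$ and $\alpha\in(0,\infty)\setminus\{\alpha_0,\alpha_1\}$. For every nonzero $f\in{\mathcal S}(\R^n)$ there are $c,C>0$ such that
\[
cN^{-\rho}\le\inf_{g\in H_N}\|f-g\|_{\alpha,p}\le CN^{-\rho}\qquad(N\ge1).
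\]
\end{theorem}

\begin{remark}
Several of our tools are borrowed. For $\alpha\le\alpha_1$ we thin out a measure by partial colorings and chaining, as in \cite{Mat,Sie}. The additional point is that each distance $|x|$ calls for cells of a different shape in the parameter space, and all shapes have to be served at once. We arrange them in the manner of a hyperbolic cross. For $\alpha>\alpha_1$ we use random quadrature rules that are exact on polynomials, an idea of Bakhvalov \cite{Bak}. The lower bound begins with the classical device of a test function vanishing at the nodes. To reach the third line of \eqref{eq:rho}, we remove from this function the fine-scale wavelets which do not meet any node.
\end{remark}

\begin{remark}
We do not determine the true powers of $\log N$ in the three exceptional cases of Theorem \ref{thm:main}, nor the least admissible $m$.
\end{remark}

Below, $A\lesssim B$ means $A\le CB$ with $C$ depending only on $n,k,\alpha$, unless more is allowed explicitly, and $A\asymp B$ means $A\lesssim B\lesssim A$. We write $\widehat f(\xi)=\int f(x)e^{-ix\cdot\xi}\,dx$ and
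\[
d:=n-1,\qquad \beta:=\alpha+\frac n2,\qquad x=(x_1,x')\in\R\times\R^d.
\]

\section{Proof of Theorem \ref{thm:main}: the upper bound}\label{sec:upper}

Put $\omega(N):=(N+1)^{-\rho}(\log(N+2))^\kappa$ for $N\ge0$. Our first two lemmas reduce the problem to superpositions of compactly supported ridge profiles.

\begin{lemma}\label{lem:sum}
Let $f=\sum_lf_l$ pointwise, where $E_N(f_l)_\alpha\le A_l\omega(N)$ for all $N\ge0$, with $A_l>0$ and $S:=\sum_lA_l^{1/(\rho+1)}<\infty$. Then $E_N(f)_\alpha\le2^\rho S^{\rho+1}\omega(N)$ for all $N\ge0$.
\end{lemma}

\begin{proof}
Let $\theta_l:=A_l^{1/(\rho+1)}/S$ and $N_l:=\lfloor\theta_lN\rfloor$. Then $\sum_lN_l\le N$ and $N_l+1\ge\theta_l(N+1)/2$. Hence
\[
E_N(f)_\alpha\le\sum_lA_l\omega(N_l)\le2^\rho\omega(N)\sum_lA_l\theta_l^{-\rho}=2^\rho S^{\rho+1}\omega(N).\qedhere
\]
\end{proof}

For a bounded continuous function $F$ on $[0,1]^d\times\R$ we set
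\[
\cR F(x):=\int_{[0,1]^d}F(y,x_1+y\cdot x')\,dy,
\]
which means $\cR F=F$ if $d=0$. Consider the double cone
\[
\Gamma:=\{(\tau,\tau y)\,:\,\tau\in\R,\ y\in[0,1]^d\},
\]
on which $d\xi=|\tau|^d\,d\tau\,dy$. Up to a null set, $\R^n$ is the disjoint union of $n2^d$ images of $\Gamma$ under signed permutations of the coordinates. These permutations preserve $H_N$ and our norms.

\begin{lemma}\label{lem:slice}
For $f\in{\mathcal S}(\R^n)$ let
\begin{equation}\label{eq:F}
F(y,t):=(2\pi)^{-n}\int_\R\widehat f(\tau,\tau y)e^{i\tau t}|\tau|^d\,d\tau.
\end{equation}
Then $F$ is real and smooth, and $\cR F(x)=(2\pi)^{-n}\int_\Gamma\widehat f(\xi)e^{ix\cdot\xi}\,d\xi$. Moreover, for all $a,b$ there are $C_{a,b}$ and $m_{a,b}$ such that
\[
|\partial_y^a\partial_t^bF(y,t)|\le C_{a,b}|f|_{m_{a,b}}(1+|t|)^{-n-b}.
\]
\end{lemma}

\begin{proof}
The function $F$ is real since $\widehat f(-\xi)=\overline{\widehat f(\xi)}$, and the formula for $\cR F$ is a change of variables. The derivative $\partial_y^a\partial_t^bF(y,\cdot)$ is the inverse Fourier transform of $\tau^b|\tau|^d$ times a Schwartz function, whose norms are controlled by those of $f$ uniformly in $y$. This product is integrable, and its distributional derivative of order $b+d+1$ is a finite measure. The estimate follows.
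\end{proof}

Let ${\mathcal F}_m$ be the set of real $F\in C^\infty([0,1]^d\times\R)$ which vanish for $|t|\ge1$ and satisfy $\|F\|_{C^m}\le1$. The main work is to show that, for some $m$,
\begin{equation}\label{eq:goal}
E_N(\cR F)_\alpha\lesssim\omega(N)\qquad(F\in{\mathcal F}_m,\ N\ge0).
\end{equation}
Since $|\cR F|\le1$, only large $N$ matter.

We begin with a random quadrature rule. Let $m_0$ be the least integer greater than $\max(k,\alpha+\frac12)$. For a cube $Q$, let $I_Q$ be tensor product Lagrange interpolation of degree less than $m_0$ in each variable, at a rescaled copy of a fixed grid of interior points. Given $G$ with $|G|\le1$ and a point $z_Q$ uniformly distributed in $Q$, put
\[
L_Qh:=\int_QG\,I_Qh+|Q|\,G(z_Q)\,(h-I_Qh)(z_Q).
\]
This is a combination of $O(1)$ values of $h$ with coefficients $O(|Q|)$, and
\begin{equation}\label{eq:rule}
{\mathbb E}L_Qh=\int_QGh,\qquad
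\left|L_Qh-\int_QGh\right|\le2|Q|\sup_Q|h-I_Qh|.
\end{equation}

\begin{lemma}\label{lem:spline}
Let $u\in C^{k+1}(\R)$ vanish outside $[-1,1]$, with $\|u\|_{C^{k+1}}\le1$, and let $T\in\N$. There is a random network $\tilde u$ of one variable with $O(T)$ neurons such that ${\mathbb E}\tilde u(t)=u(t)$ and $|\tilde u(t)-u(t)|\lesssim T^{-k-1}$ for all $t\in\R$, and the Lipschitz constant of $\tilde u$ is $O(1)$. In particular, \eqref{eq:goal} holds if $n=1$.
\end{lemma}

\begin{proof}
We have $u(t)=\int_{-1}^1G(z)(t-z)_+^k\,dz$ with $G=u^{(k+1)}/k!$. Divide $[-1,1]$ into $T$ equal intervals $Q$ and put $\tilde u(t):=\sum_QL_Q[(t-\cdot)_+^k]$. The function $(t-\cdot)_+^k$ is a polynomial of degree at most $k$ on $Q$ unless $t$ is an interior point of $Q$, and in that case it is $O(T^{-k})$ on $Q$. Thus \eqref{eq:rule} gives the first two assertions, and also $\tilde u=0$ outside $[-1,1]$. The absolute values of the coefficients of $\tilde u$ have a bounded sum, which gives the Lipschitz bound.
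\end{proof}

\begin{lemma}\label{lem:large}
If $n\ge2$ and $\alpha>\alpha_1$, then \eqref{eq:goal} holds with $m=m_0$.
\end{lemma}

\begin{proof}
Let $X\ge2$ be an integer and write $R:=1+|x|$. We use the following observation twice. Suppose that a random function $S$ has Lipschitz constant $O(1)$, and that $S(x)$ is a sum of independent centered terms whose deterministic bounds have $\ell^2$ norm $O(v(x))$. Suppose also that $v(x)\asymp v(\tilde x)$ for $|x-\tilde x|\le\sqrt n$. Then some realization satisfies
\begin{equation}\label{eq:hoeffding}
|S(x)|\lesssim v(x)\sqrt{\log(XR)}+X^{-\beta}\qquad(x\in\R^n).
\end{equation}
Indeed, at $x=X^{-\beta}\iota$ with $\iota\in\Z^n$, Hoeffding's inequality bounds the probability of $|S(x)|>Av(x)\sqrt{\log(2+|\iota|)}$ by $2(2+|\iota|)^{-cA^2}$. For a large constant $A$ these probabilities have sum less than $1$. The Lipschitz bound takes care of the remaining points.

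First we discretize the directions. Divide $[0,1]^d$ into $X^d$ equal cubes $Q$, and apply independent rules $L_Q$ with $G=1$ to $h_x(y):=F(y,x_1+y\cdot x')$. This gives
\[
\sum_QL_Qh_x=\sum_iw_iF(y_i,x_1+y_i\cdot x'),
\]
with $O(X^d)$ terms and $|w_i|\lesssim X^{-d}$. By Taylor's formula,
\[
\sup_Q|h_x-I_Qh_x|\lesssim\min(1,R/X)^{m_0}.
\]
Only cubes meeting the slab $\{y:|x_1+y\cdot x'|\le1\}$ contribute. If there are any, then $R\asymp1+|x'|$, and their number is $O(X^d/\min(R,X))$. By \eqref{eq:rule}, the observation applies to $S_1(x):=\sum_QL_Qh_x-\cR F(x)$ with
\begin{equation}\label{eq:v1}
v_1(x):=X^{-n/2}\min(1,R/X)^{m_0-1/2}.
\end{equation}
Since $v_1(x)R^{-\alpha}\le X^{-n/2}\max(R,X)^{-\alpha}$, we can fix a realization such that $\|S_1\|_\alpha\lesssim X^{-\beta}\sqrt{\log X}$.

Next we discretize the profiles. Apply Lemma \ref{lem:spline} independently to each $u_i:=F(y_i,\cdot)$, with $T:=\lceil X^{(\alpha+1/2)/(k+1)}\rceil$. The observation applies to
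\[
S_2(x):=\sum_iw_i(\tilde u_i-u_i)(x_1+y_i\cdot x')
\]
with the constant function $v_2:=X^{-d/2}T^{-k-1}\le X^{-\beta}$. So $\|S_2\|_\alpha\lesssim X^{-\beta}\sqrt{\log X}$ for some realization. The function $\cR F+S_1+S_2$ is a network with $O(X^dT)=O(X^{\beta/\rho})$ neurons. It remains to take $X\asymp N^{\rho/\beta}$.
\end{proof}

For $\alpha\le\alpha_1$ we choose directions and biases together, by means of the following result.

\begin{lemma}[Lovett and Meka, \cite{LM}]\label{lem:LM}
Let $v_j\in\R^L$ and $c_j\ge0$ be countably many vectors and numbers with $\sum_je^{-c_j^2/16}\le L/16$. Then there is $\chi\in[-1,1]^L$ such that $|\chi\cdot v_j|\le c_j|v_j|$ for all $j$, and $|\chi_i|=1$ for at least $L/2$ indices $i$.
\end{lemma}

In \cite{LM} the family is finite, and $|\chi_i|\ge1-\delta$ is obtained for an arbitrarily small $\delta>0$. The form above follows by compactness.

Until the end of Lemma \ref{lem:small} we assume $n\ge2$ and $\alpha\le\alpha_1$. Let $B_1$ be the $(k+1)$-fold convolution of the indicator function of $[0,1]$, and let $B_2(t):=B_1(t/\sqrt2)$. Let $B$ be either of them. It is Lipschitz, has compact support, and is a linear combination of $k+2$ functions $(\cdot-u)_+^k$. We call these numbers $u$ the knots. For $z=(y,t)$ in $Z:=[0,1)^d\times[0,1)$ put
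\[
\ell_x(z):=x_1+y\cdot x'-t,\qquad K_x(z):=B(\ell_x(z)).
\]
Fix a measure $d\nu=G\,dz$ on $Z$ with $0\le G\le1$. We shall approximate $x\mapsto\int K_x\,d\nu$ by replacing $\nu$ with a measure that has few atoms.

Points $x$ with $K_x\equiv0$ on $Z$ cause no error. We sort the others into the sets $\cX_0$, where $|x'|\le1$, and $\cX_r$ for $r\ge1$, where $2^{r-1}<|x'|\le2^r$. On $\cX_r$ we have $1+|x|\asymp|\nabla\ell_x|\asymp2^r$.

Each $\cX_r$ has nested partitions of levels $i=0,1,\ldots$ into $O(2^{dr+ni})$ classes, such that any $x,\tilde x$ in one class of level $i$ satisfy
\begin{equation}\label{eq:class}
|\ell_x-\ell_{\tilde x}|\lesssim2^{-i}(1+|\ell_x|)\quad\text{on }Z.
\end{equation}
For $r=0$ we use dyadic cubes of side $2^{-i}$. For $r\ge1$ we write $x=\lambda\theta$ with $\lambda=|x|\asymp2^r$. We classify $x$ by the dyadic interval of length $2^{r-i}$ containing $\lambda$ and the dyadic cube of side $2^{-r-i}$ containing the unit vector $\theta$. There are $O(2^i2^{d(r+i)})$ classes. Estimate \eqref{eq:class} follows from $x-\tilde x=(\lambda-\tilde\lambda)\theta+\tilde\lambda(\theta-\tilde\theta)$ and $|\theta\cdot(1,y)|\le(1+|\ell_x|)/\lambda$.

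For integers $r,j\ge0$, let $P_{r,j}$ be the partition of $Z$ into $2^{dr+nj}$ half-open boxes with side $2^{-r-j}$ in each $y$-variable and $2^{-j}$ in $t$. Put
\[
\gamma:=\min\left(\frac{k+1/2}n,\frac{\alpha+1/2}d\right)=\rho-\frac12,\qquad
\eta:=\frac{(k+\frac12-\gamma n)+(\alpha+\frac12-\gamma d)}{2\gamma}.
\]
Then $\eta\ge0$, with equality only for $\alpha=\alpha_0$, and
\begin{equation}\label{eq:eta}
(k+\tfrac12)j+(\alpha+\tfrac12)r\ge\gamma\bigl(dr+nj+2\eta\min(r,j)\bigr).
\end{equation}
For an integer $q\ge0$ let
\[
{\mathcal I}_q:=\{(r,j):dr+nj+\eta\min(r,j)\le q\},\qquad
D_q:=\sum_{(r,j)\in{\mathcal I}_q}2^{dr+nj}.
\]
Grouping the pairs according to $u=\min(r,j)$, we find
\begin{equation}\label{eq:D}
2^q\lesssim D_q\lesssim2^q\sum_{u=0}^q2^{-\eta u}.
\end{equation}
Let $V_q$ be spanned by the products of a polynomial of degree at most $k$ with the indicator function of a box of some $P_{r,j}$, $(r,j)\in{\mathcal I}_q$. These spaces increase with $q$ and contain the constants, and $\dim V_q\le C_0D_q$ with $C_0:=\binom{n+k}k$. We call a positive measure on $Z$ \emph{$q$-exact} if it gives the same integral as $\nu$ to every element of $V_q$. Such a measure has mass at most $1$.

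Given $q$, set $r_*:=\lfloor q/d\rfloor$ and define a remainder $e_x$ for $x\in\cX_r$ as follows. If $r\le r_*$, let $j_r$ be the largest $j$ with $(r,j)\in{\mathcal I}_q$, and let $e_x:=K_x-\Pi K_x$. Here $\Pi$ is the orthogonal projection in $L^2(dz)$ onto the functions that are polynomials of degree at most $k$ on each box of $P_{r,j_r}$. If $r>r_*$, let $j_r:=0$ and $e_x:=K_x$. In both cases $K_x-e_x\in V_q$. Finally put
\[
\delta_r:=2^{-(k+1/2)j_r-\min(r,r_*)/2},\qquad
\varepsilon_r(q):=\bigl(1+(r-r_*)_+\bigr)2^{-\alpha r}\delta_r.
\]

\begin{lemma}\label{lem:remainder}
Let $\mu$ be $q$-exact, and let $x,\tilde x\in\cX_r$ lie in one class of level $i\ge j_r$. Then
\begin{equation}\label{eq:remainder}
\|e_x\|_{L^2(\mu)}\lesssim\delta_r,\qquad
\|e_x-e_{\tilde x}\|_{L^2(\mu)}\lesssim2^{j_r-i}\delta_r.
\end{equation}
Moreover, $\sup_r\varepsilon_r(q)\lesssim2^{-\gamma q}$. If $\alpha\ne\alpha_0$, then even $\sum_r\varepsilon_r(q)\lesssim2^{-\gamma q}$.
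\end{lemma}

\begin{proof}
Let $r\le r_*$ and $j=j_r$. By linearity we may replace $K_x$ by $(\ell_x-u)_+^k$, where $u$ is a knot. By affine invariance, $\Pi$ is bounded in the uniform norm on each box, with a bound depending only on $n$ and $k$. The remainder vanishes except on the boxes where $\ell_x-u$ changes sign. On those boxes $|\ell_x-u|\lesssim2^{-j}$, so the remainder is $O(2^{-kj})$. Their union lies in a slab of width $O(2^{-j-r})$. By exactness it has $\mu$-measure $O(2^{-j-r})$, and the first estimate follows. On a box where $\ell_x-u$ or $\ell_{\tilde x}-u$ changes sign, \eqref{eq:class} gives $|\ell_x-\ell_{\tilde x}|\lesssim2^{-i}$, and hence
\[
|(\ell_x-u)_+^k-(\ell_{\tilde x}-u)_+^k|\lesssim2^{-(k-1)j-i}.
\]
This yields the second estimate.

Let $r>r_*$. The boxes of $P_{r_*,0}$ on which $K_x\not\equiv0$ lie in $\{|\ell_x|\lesssim2^{r-r_*}\}$. So their union has $\mu$-measure $O(2^{-r_*})$. Also $|K_x|\lesssim1$, and $|K_x-K_{\tilde x}|\lesssim2^{-i}$ by \eqref{eq:class}, since $B$ is Lipschitz and compactly supported. This completes the proof of \eqref{eq:remainder}.

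Since $\alpha>0$, we have $\sum_{r>r_*}\varepsilon_r(q)\lesssim2^{-(\alpha+1/2)r_*}\lesssim2^{-\gamma q}$. For $r\le r_*$ the maximality of $j_r$ gives
\begin{equation}\label{eq:maximal}
q-n-\eta<dr+nj_r+\eta\min(r,j_r)\le q.
\end{equation}
Together with \eqref{eq:eta}, this shows $\varepsilon_r(q)\lesssim2^{-\gamma q}2^{-\gamma\eta\min(r,j_r)}$. By \eqref{eq:maximal}, each value of $\min(r,j_r)$ occurs for $O(1)$ values of $r$. The last two assertions follow.
\end{proof}

For $M\ge64C_0$, let $q(M)$ be the largest $q$ with $64C_0D_q\le M$. By \eqref{eq:D}, $2^{q(M)}\gtrsim M$ if $\alpha\ne\alpha_0$, and $2^{q(M)}\gtrsim M/\log M$ if $\alpha=\alpha_0$. Therefore
\begin{equation}\label{eq:qM}
M^{-1/2}2^{-\gamma q(M)}\lesssim\omega(M).
\end{equation}

\begin{lemma}\label{lem:thin}
Let $M\ge64C_0$ and $q=q(M)$. If $\mu$ is a $q$-exact measure consisting of $M$ atoms, then there is a $q$-exact measure $\mu'$ consisting of at most $7M/8$ atoms such that
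\begin{equation}\label{eq:thin}
\left|\int K_x\,d(\mu'-\mu)\right|\lesssim M^{-1/2}\varepsilon_r(q)2^{\alpha r}\qquad(x\in\cX_r,\ r\ge0).
\end{equation}
\end{lemma}

\begin{proof}
Let $z_1,\ldots,z_L$ be the atoms of mass at most $2/M$, and let $w_1,\ldots,w_L$ be their masses. Then $L\ge M/2$. To a function $h$ on $Z$ we attach the vector $(w_lh(z_l))_{l=1}^L$, whose length is at most $(2/M)^{1/2}\|h\|_{L^2(\mu)}$.

Choose a representative in each class, and let $\pi_ix$ be that of the class of level $i$ containing $x$. We apply Lemma \ref{lem:LM} to the vectors attached to the following functions.
\begin{itemize}
\item The elements of a basis of $V_q$, with the threshold $c=0$.
\item For $r\ge0$, $i\ge j_r$ and $x\in\cX_r$, the function $e_{\pi_ix}$ if $i=j_r$, and the function $e_{\pi_ix}-e_{\pi_{i-1}x}$ if $i>j_r$. The threshold is $c=A(1+s)$, where $s:=i-j_r+(r-r_*)_+$ and $A$ is a constant.
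\end{itemize}
The partitions are nested, so a pair $(r,i)$ contributes $O(2^{dr+ni})$ functions. Note that $2^{dr+ni}\le2^{d\min(r,r_*)+nj_r}2^{ns}$. Both $\sum_{r\le r_*}2^{dr+nj_r}$ and $2^{dr_*}$ are at most $D_q$. Hence the sum of $e^{-c^2/16}$ over the second family is
\[
\lesssim D_q\sum_{s\ge0}(1+s)2^{ns}e^{-A^2(1+s)^2/16}.
\]
We fix $A$ so large that this sum is at most $D_q$. The total over both families is then at most $2C_0D_q\le M/32\le L/16$, as required.

Let $\chi$ be given by Lemma \ref{lem:LM}. Changing its sign if necessary, we may assume that $\chi_l=-1$ for at least $L/4\ge M/8$ indices. Define $\mu'$ by replacing each $w_l$ with $(1+\chi_l)w_l$ and keeping the other atoms. It is positive and $q$-exact, and has at most $7M/8$ atoms. By \eqref{eq:remainder},
\[
e_x=e_{\pi_{j_r}x}+\sum_{i>j_r}(e_{\pi_ix}-e_{\pi_{i-1}x})\quad\text{in }L^2(\mu).
\]
Since $K_x-e_x\in V_q$, we conclude that
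\[
\left|\int K_x\,d(\mu'-\mu)\right|
\lesssim M^{-1/2}\delta_r\sum_{i\ge j_r}\bigl(1+i-j_r+(r-r_*)_+\bigr)2^{j_r-i},
\]
which gives \eqref{eq:thin}.
\end{proof}

\begin{lemma}\label{lem:small}
If $n\ge2$ and $\alpha\le\alpha_1$, then \eqref{eq:goal} holds for some $m$.
\end{lemma}

\begin{proof}
We first show that $h(x):=\int K_x\,d\nu$ satisfies
\begin{equation}\label{eq:h}
E_N(h)_\alpha\lesssim\omega(N)\qquad(N\ge0).
\end{equation}
Let $N\ge64C_0$ and let $q_0$ be large. The mean of a bounded measurable vector-valued function lies in the convex hull of its range. So Carath\'eodory's theorem gives a $q_0$-exact measure $\mu_0$ consisting of $M_0\le\dim V_{q_0}\le C_0D_{q_0}$ atoms. By \eqref{eq:remainder}, applied to $\nu$ and to $\mu_0$,
\begin{equation}\label{eq:start}
\left|\int K_x\,d(\nu-\mu_0)\right|\lesssim\varepsilon_r(q_0)2^{\alpha r}\qquad(x\in\cX_r).
\end{equation}
The norm of this error is $O(2^{-\gamma q_0})$, and we choose $q_0$ to make it at most $\omega(N)$.

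If $M_0>N$, then $q(M_0)\le q_0$, so Lemma \ref{lem:thin} applies to $\mu_0$. As $q(M)$ is nondecreasing in $M$, we can apply it repeatedly until at most $N$ atoms remain. By Lemma \ref{lem:remainder} and \eqref{eq:qM}, a step starting from $M$ atoms causes an error of norm $O(\omega(M))$. The successive values of $M$ exceed $N$ and decrease at least geometrically, so the total error is $O(\omega(N))$. Each remaining atom accounts for $k+2$ neurons. Since $h$ is bounded, \eqref{eq:h} follows for all $N$.

Now let $F\in{\mathcal F}_m$. We use the familiar deconvolution with two incommensurable widths; see \cite{CW}. We have
\[
|\widehat B_1(\tau)|=\left|\frac{\sin(\tau/2)}{\tau/2}\right|^{k+1},\qquad
\widehat B_2(\tau)=\sqrt2\,\widehat B_1(\sqrt2\tau).
\]
The distance from $\sqrt2\,l$ to $\Z$ is at least $1/(4|l|)$ for $l\in\Z\setminus\{0\}$. Hence $|\sin(\tau/2)|+|\sin(\tau/\sqrt2)|\gtrsim1/|\tau|$ for $|\tau|\ge\pi$, and
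\[
\Delta:=|\widehat B_1|^2+|\widehat B_2|^2\gtrsim(1+|\tau|)^{-4(k+1)}.
\]
So all derivatives of $\overline{\widehat B_i}/\Delta$ grow at most polynomially. Applying these two multipliers to $F$ in the variable $t$, we obtain real functions $G_1,G_2$ with
\[
F(y,\cdot)=G_1(y,\cdot)*B_1+G_2(y,\cdot)*B_2.
\]
For any prescribed $A$ they satisfy $|G_i(y,t)|\le C_A(1+|t|)^{-A}$, provided that $m$ is large enough. Now
\[
\cR F(x)=\sum_{i=1}^2\sum_{l\in\Z}\int_ZG_i(y,t+l)B_i\bigl((x_1-l)+y\cdot x'-t\bigr)\,dy\,dt.
\]
We split $G_i$ into its positive and negative parts and apply \eqref{eq:h} to each term. A translation of $x_1$ by $l$ preserves $H_N$ and increases the norm by a factor of at most $(1+|l|)^\alpha$. For $A>\alpha+\rho+1$, Lemma \ref{lem:sum} gives \eqref{eq:goal}.
\end{proof}

We can now finish the upper bound and deduce Theorem \ref{thm:sigmoidal}.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
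Lemmas \ref{lem:spline}, \ref{lem:large} and \ref{lem:small} give \eqref{eq:goal} in all cases. By Fourier inversion and the decomposition into cones, it suffices to approximate $\cR F$ with $F$ as in \eqref{eq:F}. Take a smooth dyadic partition of unity $1=\sum_{l\ge0}\zeta_l(t)$, where $\zeta_0$ is supported in $[-1,1]$ and, for $l\ge1$, $\zeta_l(t)=\zeta_1(2^{1-l}t)$ is supported in $\{2^{l-2}\le|t|\le2^l\}$. Put $F_l(y,t):=2^{nl}\zeta_l(2^lt)F(y,2^lt)$. By Lemma \ref{lem:slice}, all $F_l$ belong to $C|f|_{m'}{\mathcal F}_m$ for suitable $C$ and $m'$. Furthermore,
\begin{equation}\label{eq:dyadic}
\cR F(x)=\sum_{l\ge0}2^{-nl}\,\cR F_l(2^{-l}x).
\end{equation}
The substitution $x\mapsto2^{-l}x$ preserves $H_N$ and does not increase $\|\cdot\|_\alpha$. Thus \eqref{eq:goal} and Lemma \ref{lem:sum} give $E_N(\cR F)_\alpha\lesssim|f|_{m'}\omega(N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sigmoidal}]
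For every $\varepsilon>0$ there is $C_\varepsilon$ with $|\sigma(t)-t_+^k|\le\varepsilon|t|^k+C_\varepsilon$ on $\R$. Hence, for $\alpha\ge k$, the function $\lambda^{-k}\sigma(\lambda(a\cdot x+b))$ tends to $\ReLU^k(a\cdot x+b)$ in $\|\cdot\|_\alpha$ as $\lambda\to\infty$. So every element of $H_N$ is a limit of networks with $N$ neurons and activation function $\sigma$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}: the lower bound}\label{sec:lower}

In this section the constants may also depend on $f$, but never on the network. Since $E_N(f)_\alpha$ is nonincreasing in $N$, we may assume that $N$ is large.

If $n=1$, take a compact interval on which $f^{(k+1)}$ does not vanish. Each $g\in H_N$ is a polynomial of degree at most $k$ on a subinterval of length $\gtrsim1/N$. A difference of order $k+1$ on this subinterval shows $\|f-g\|_\alpha\gtrsim N^{-k-1}$.

Let $n\ge2$ from now on. A neuron whose weight vector belongs to $\Gamma$ is a multiple of $(\pm(x_1+y\cdot x'-t))_+^k$ with $y\in[0,1]^d$ and $t\in\R$. We call $(y,t)$ its \emph{node}. Fix an integer $m>\max(\alpha,k)+n/2$, and put
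\[
m':=m+k+n+2,\qquad s:=k+1+\frac d2,\qquad U:=\partial_t^{k+1}F,
\]
where $F$ is given by \eqref{eq:F}. The next lemma converts a function of the node into a test function on $\R^n$.

\begin{lemma}\label{lem:test}
Let $\lambda,R\ge1$. Let $v$ have compact support in $(0,1)^d\times[-C,C]$, where $C$ is a constant, and have continuous derivatives satisfying
\begin{equation}\label{eq:v}
|\partial_y^a\partial_t^bv|\lesssim(\lambda R)^{|a|}\lambda^b\qquad(|a|\le m,\ b\le m').
\end{equation}
Put $\psi:=\lambda^{-m}\partial_t^mv$. Then there is a function $\varphi$ on $\R^n$ with $(1+|x|)^k\varphi\in L^1$ such that
\begin{gather}
\|(1+|x|/R)^m\varphi\|_{L^2}\lesssim\lambda^s|\supp v|^{1/2},\label{eq:L2}\\
\|(1+|x|)^\alpha\varphi\|_{L^1}\lesssim R^\beta\lambda^s|\supp v|^{1/2},\label{eq:L1}\\
\int f\varphi\,dx=(-1)^{k+1}\iint U\psi\,dy\,dt,\label{eq:pairf}\\
\int(\pm(x_1+y\cdot x'-t))_+^k\,\varphi(x)\,dx=(\mp1)^{k+1}k!\,\psi(y,t)\label{eq:pairg}
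\end{gather}
for all $y\in[0,1]^d$ and $t\in\R$. Moreover, $\varphi$ annihilates every neuron whose weight vector lies outside $\Gamma$.
\end{lemma}

\begin{proof}
Let $\widehat v$ be the Fourier transform of $v$ in $t$. Define $\widehat\varphi:=0$ outside $\Gamma$ and
\[
\widehat\varphi(\tau,\tau y):=\lambda^{-m}(i\tau)^{k+1+m}\,\widehat v(y,\tau).
\]
In these coordinates $\nabla_{\xi'}=\tau^{-1}\nabla_y$ and $\partial_{\xi_1}=\partial_\tau-\tau^{-1}y\cdot\nabla_y$. By induction, a derivative of $\widehat\varphi$ of order $l\le m$ is bounded, away from the origin, by a constant times
\[
\sum_{|a|+b\le l}\lambda^{-m}|\tau|^{k+1+m-l+b}\,|\partial_y^a\partial_\tau^b\widehat v(y,\tau)|.
\]
This tends to $0$ at the origin, so $\widehat\varphi\in C^m(\R^n)$. For $0\le u\le m'$ we have $|\tau|^u\le\lambda^u(1+|\tau/\lambda|^{m'})$. Thus \eqref{eq:v} and Plancherel's theorem give
\[
\bigl\||\tau|^u\partial_y^a\partial_\tau^b\widehat v\bigr\|_{L^2(d\tau\,dy)}\lesssim\lambda^u(\lambda R)^{|a|}|\supp v|^{1/2}.
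\]
Since $d\xi=|\tau|^d\,d\tau\,dy$, we use this with $u=s+m-l+b$. It follows that the derivatives of $\widehat\varphi$ of order $l$ have $L^2(\R^n)$ norm $O(\lambda^sR^l|\supp v|^{1/2})$. This is \eqref{eq:L2}. The Cauchy--Schwarz inequality and the choice of $m$ give \eqref{eq:L1} and $(1+|x|)^k\varphi\in L^1$.

Formula \eqref{eq:pairf} is Parseval's identity written in the coordinates $(\tau,y)$. For $a\in\R^n$, the image of the measure $\varphi\,dx$ under $x\mapsto a\cdot x$ has Fourier transform $\tau\mapsto\widehat\varphi(\tau a)$. So this image is zero if $a\notin\Gamma$, and it has density $\partial_t^{k+1}\psi(y,\cdot)$ if $a=(1,y)\in\Gamma$. Integration by parts gives \eqref{eq:pairg}.
\end{proof}

\begin{lemma}\label{lem:lower}
There are constants $X_0,T_0,C_1\ge2$ with the following property. Let $X\ge X_0$ be an integer, and let $T=2^J\ge T_0$ with $J\in\N$ and $X^dT\ge C_1N$. Then
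\begin{equation}\label{eq:lower}
1\lesssim E_N(f)_\alpha\Biggl(X^\beta\sum_{\substack{0\le j<J\\2^j\le X}}2^{j(k+1/2-\alpha)}+N^{1/2}\sum_{\substack{0\le j<J\\2^j>X}}2^{j(k+1/2)}\Biggr).
\end{equation}
\end{lemma}

\begin{proof}
After a signed permutation of the coordinates, we may assume that $F(y_0,\cdot)\not\equiv0$ for some $y_0\in(0,1)^d$. This function tends to $0$ at infinity, so $U(y_0,\cdot)$ is not a polynomial. Hence there is a compact interval $I$ on which the components of
\[
e(t):=(1,t,\ldots,t^{m-1},U(y_0,t))^{\top}
\]
are linearly independent. By Daubechies' theorem \cite{Dau}, there is an orthonormal multiresolution analysis whose scaling function $\Phi$ and wavelet $W$ are real, compactly supported and of class $C^{m'}$, with $\int\Phi=1$ and $\int t^lW(t)\,dt=0$ for $0\le l<m$. Thus $W=\widetilde W^{(m)}$ for a compactly supported $\widetilde W$.

Fix $g\in H_N$ and a representation of it. It has at most $N$ nodes. Divide $[0,1)^d$ into $X^d$ equal half-open cubes $Q$. Call $Q$ \emph{light} if $Q\times\R$ contains at most $\delta T$ nodes, where the constant $\delta>0$ is chosen below.

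\emph{Step 1: a function of $t$ for each light cube.}
Let $\Lambda_Q$ be the set of $l\in\Z$ such that $l/T\in I$ and $\Phi(Tt-l)=0$ for every node $(y,t)\in Q\times\R$. The second condition excludes $O(\delta T)$ indices. Put
\[
a_l:=T\int e(t)\Phi(Tt-l)\,dt=e(l/T)+O(1/T),\qquad
A_Q:=\frac1T\sum_{l\in\Lambda_Q}a_la_l^{\top}.
\]
The matrix $A_Q$ differs from the positive definite matrix $\int_Iee^{\top}dt$ by $O(\delta+1/T)$. We fix $\delta$ and $T_0$ so that $A_Q$ has a uniformly bounded inverse. With $b:=(0,\ldots,0,1)^{\top}$, let
\[
u_Q(t):=\sum_{l\in\Lambda_Q}(a_l^{\top}A_Q^{-1}b)\,\Phi(Tt-l).
\]
Then $|u_Q|\lesssim1$, the support of $u_Q$ lies in a fixed interval, and $\int e\,u_Q\,dt=b$. In other words, the moments of $u_Q$ of order less than $m$ vanish and $\int U(y_0,t)u_Q(t)\,dt=1$. By continuity there is a neighborhood $\Omega\subset(0,1)^d$ of $y_0$, independent of $g,X,T$ and $Q$, such that $\int U(y,t)u_Q(t)\,dt\ge\frac12$ for all $y\in\Omega$.

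\emph{Step 2: a function vanishing at all nodes.}
At most $N/(\delta T)\le X^d/(\delta C_1)$ cubes fail to be light. So, if $X_0$ and $C_1$ are large, the family ${\mathcal Q}$ of light cubes contained in $\Omega$ has $\gtrsim X^d$ members. Fix a nonnegative $\chi\in C_{\rm c}^\infty((0,1)^d)$ with integral $1$. Let $\chi_Q(y):=\chi(X(y-y_Q))$, where $y_Q$ is the lower corner of $Q$. The function
\[
\psi^*(y,t):=\sum_{Q\in{\mathcal Q}}\chi_Q(y)u_Q(t)
\]
vanishes at every node, and $\iint U\psi^*\ge c_0$ for a constant $c_0>0$.

\emph{Step 3: removing the unnecessary wavelets.}
Each $u_Q$ has a finite expansion
\[
u_Q(t)=\sum_lc_{Q,l}\Phi(t-l)+\sum_{j=0}^{J-1}\sum_lc_{Q,j,l}W(2^jt-l).
\]
The coefficients are $O(1)$, and all terms are supported in a fixed interval. The moments of order less than $m$ of the first sum vanish, because those of $u_Q$ and $W$ do. So the first sum is the $m$-th derivative of a function supported in a fixed interval, with bounded derivatives up to order $m'$. We include it in the level $j=0$. Multiplying by $\chi_Q$ and summing over ${\mathcal Q}$, we obtain a decomposition $\psi^*=\sum_{j=0}^{J-1}\psi_j^*$ by levels.

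If $2^j\le X$, we put $\psi_j:=\psi_j^*$. Since $W=\widetilde W^{(m)}$, this function has the form required in Lemma \ref{lem:test}, with
\begin{equation}\label{eq:coarse}
\lambda=2^j,\qquad R=2^{-j}X,\qquad|\supp v|\lesssim1.
\end{equation}
If $2^j>X$, we use a fixed $\zeta\in C_{\rm c}^\infty(\R^d)$ with $\sum_{\iota\in\Z^d}\zeta(\cdot-\iota)=1$ to write
\[
\psi_j^*(y,t)=\sum_{\iota,l}\zeta(2^jy-\iota)W(2^jt-l)\sum_{Q\in{\mathcal Q}}c_{Q,j,l}\chi_Q(y).
\]
Let $\psi_j$ be the sum over those pairs $(\iota,l)$ for which $\zeta(2^jy-\iota)W(2^jt-l)$ is nonzero at some node. There are $O(N)$ such pairs. Replacing $W$ by $\widetilde W$ to define $v$, we see that $\psi_j$ has the form required in Lemma \ref{lem:test}, with
\begin{equation}\label{eq:fine}
\lambda=2^j,\qquad R=1,\qquad|\supp v|\lesssim N2^{-nj}.
\end{equation}
The discarded part $\psi_j^*-\psi_j$ vanishes at every node. It is $2^{-jm}\partial_t^m$ applied to a uniformly bounded function supported in a fixed compact set. Integration by parts shows that its integral against $U$ is $O(2^{-jm})$.

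Consequently $\psi:=\sum_j\psi_j$ vanishes at every node, and
\[
\iint U\psi\ge c_0-O(X^{-m})\ge c_0/2
\]
once $X_0$ is large enough.

\emph{Step 4: testing the error.}
Let $\varphi_j$ correspond to $\psi_j$ by Lemma \ref{lem:test}, and let $\varphi:=\sum_j\varphi_j$. By \eqref{eq:pairg} and the last assertion of that lemma, $\int g\varphi=0$. By \eqref{eq:pairf},
\begin{equation}\label{eq:duality}
\frac{c_0}2\le\left|\int(f-g)\varphi\,dx\right|\le\|f-g\|_\alpha\sum_j\|(1+|x|)^\alpha\varphi_j\|_{L^1}.
\end{equation}
We insert \eqref{eq:coarse} and \eqref{eq:fine} into \eqref{eq:L1}, noting that $s-\beta=k+\frac12-\alpha$ and $s-\frac n2=k+\frac12$. Taking the infimum over $g$ gives \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
For large $N$ we choose $X$ and $T$ as in Lemma \ref{lem:lower} with $X^dT\asymp N$, in one of three ways.

If $\alpha<\alpha_0$, we keep $T$ constant and take $X\asymp N^{1/d}$. The bracket in \eqref{eq:lower} is $O(X^\beta)=O(N^{\beta/d})$, and $\beta/d=\rho$.

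If $\alpha_0\le\alpha\le\alpha_1$, we take $X=T\asymp N^{1/n}$. The second sum in \eqref{eq:lower} is empty. The bracket is $O(X^s)$ for $\alpha<\alpha_1$ and $O(X^s\log X)$ for $\alpha=\alpha_1$, and $s/n=\rho$.

If $\alpha>\alpha_1$, we take $T\asymp X^{(\alpha+1/2)/(k+1)}$, so that $N\asymp X^{\beta/\rho}$. The first sum is bounded, and
\[
N^{1/2}T^{k+1/2}\asymp X^{d/2}T^{k+1}\asymp X^\beta.
\]
So the bracket is $O(X^\beta)=O(N^\rho)$.
\end{proof}

\section{Proof of Theorem \ref{thm:Lp}}

The constructions are those of Sections \ref{sec:upper} and \ref{sec:lower}. We go through each place where the norm was used. Constants may now depend on $p$, and we take $\omega(N)=(N+1)^{-\rho}$.

For the lower bound, let $p'$ be the conjugate exponent of $p$, and define $u\in[2,\infty]$ by $\frac1u=\frac12-\frac1p$. Since $m>\beta$,
\[
\bigl\|(1+|x|)^{\alpha+n/p}(1+|x|/R)^{-m}\bigr\|_{L^u}\lesssim R^{\alpha+n/p+n/u}=R^\beta.
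\]
By \eqref{eq:L2} and H\"older's inequality, $\|(1+|x|)^{\alpha+n/p}\varphi\|_{L^{p'}}$ is bounded by the right-hand side of \eqref{eq:L1}. Using H\"older's inequality in \eqref{eq:duality}, we obtain \eqref{eq:lower} for the norm $\|\cdot\|_{\alpha,p}$. As $\alpha\ne\alpha_1$, the same choices of $X$ and $T$ give the lower bound $cN^{-\rho}$.

For the upper bound, note first that bounded functions have finite norm and that Lemma \ref{lem:sum} holds for $\|\cdot\|_{\alpha,p}$ with the same proof. A translation by $l$ now increases the norm by a factor of at most $(1+|l|)^{\alpha+n/p}$. This is absorbed by a larger $A$ in the proof of Lemma \ref{lem:small}. The substitution $x\mapsto2^{-l}x$ increases the norm by a factor of at most $2^{nl/p}$, which is absorbed by the factor $2^{-nl}$ in \eqref{eq:dyadic}. It remains to estimate the errors of the two constructions.

Let $\alpha<\alpha_1$ and $\alpha\ne\alpha_0$. The function equal to $2^{\alpha r}$ on $\cX_r$ and to $0$ elsewhere has norm $O(1)$. Thus, by the last assertion of Lemma \ref{lem:remainder}, the errors in \eqref{eq:thin} and \eqref{eq:start} have norms $O(M^{-1/2}2^{-\gamma q})$ and $O(2^{-\gamma q_0})$, respectively. These are the bounds used in the proof of Lemma \ref{lem:small}.

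Let $\alpha>\alpha_1$. In the proof of Lemma \ref{lem:large}, Hoeffding's inequality gives ${\mathbb E}|S_i(x)|^p\lesssim v_i(x)^p$ for $i=1,2$. Instead of \eqref{eq:hoeffding} we use Fubini's theorem, which provides realizations with $\|S_i\|_{\alpha,p}\lesssim\|v_i\|_{\alpha,p}$. We have $\|v_2\|_{\alpha,p}\lesssim X^{-\beta}$. Since $m_0-\frac12>\alpha$, formula \eqref{eq:v1} gives
\[
\|v_1\|_{\alpha,p}^p\lesssim X^{-np/2}\int_1^\infty\min(1,R/X)^{(m_0-1/2)p}R^{-\alpha p-1}\,dR\lesssim X^{-\beta p}.
\]
With $X\asymp N^{\rho/\beta}$ the error is $O(N^{-\rho})$, and Theorem \ref{thm:Lp} is proved. \qed

\end{document}
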